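# Polynomial-time correction of sparse errors with random amplitudes under a rank condition

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper concerns estimation from $N$ linear equations that carry sparse gross errors together with bounded dense noise. Exhaustive search needs only a rank condition on the regression matrix, whereas the guarantees for convex and greedy methods depend on its geometry. We show that the number of correctable errors need not depend on this geometry when the error amplitudes are random.

Suppose that the quantity of interest remains determined after any $\gamma N$ equations are deleted, for a fixed $\gamma>0$. Suppose also that the errors occupy arbitrary fixed positions, and that their amplitudes are independent of the matrix and have conditional densities bounded relative to their unknown scales. For every $\varepsilon>0$, a randomized polynomial-time estimator then tolerates of the order of $N^{1-\varepsilon}$ errors with any prescribed confidence. Given a bound on the dense noise, its error is at most $N^3$ times that bound times the worst noise gain under deletions.

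We apply the result to state estimation with gross errors in both the dynamics and the measurements. For generic autoregressive systems of order $n$, an error density of order $n^{-\varepsilon}$ is tolerated in both.

**KEYWORDS:** robust regression, resilient state estimation, sparse optimization, smoothed analysis, leverage scores

## 1 | INTRODUCTION

Many identification and state estimation tasks reduce to inferring a vector $\theta^\circ\in\mathbb R^n$, or a linear function of it, from data

$$\boldsymbol y=X^\top\theta^\circ+\boldsymbol v+\boldsymbol e\in\mathbb R^N. \tag{1}$$

Here $X\in\mathbb R^{n\times N}$ is known, $\boldsymbol e$ is a small dense noise, and $\boldsymbol v$ has few nonzero entries, which may be very large.

The survey of Bako [1] compares two ways of handling $\boldsymbol v$. The $\ell_0$ estimator minimizes the number of violated equations. Without dense noise it corrects $(N-\nu_n(X))/2$ errors, where $\nu_n(X)$ is the least number such that any $\nu_n(X)$ columns of $X$ have rank $n$. It is NP-hard to compute [2]. The Least Absolute Deviation (LAD) estimator is a linear program, but its guarantee requires a concentration ratio $\xi_r^1(X)$ to be below $1/2$. This can fail for $r=1$ even when $\nu_n(X)=n=N/2$. The closing discussion of [1] singles out this gap. It observes that the gap is especially hard to close in state estimation, where $X$ is fixed by the plant, and that the nonconvex heuristics used in practice lack strong guarantees.

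Existing efficient methods fall into two groups. The first assumes a favorable matrix. LAD corrects a constant fraction of errors for Gaussian regressors [3,4] and for Gaussian Toeplitz regressors [5]. Errors that are independent of the regressors can be handled when the range of $X^\top$ is well spread [6]. The guarantees for greedy methods deteriorate with the conditioning [2].

The second group allows general matrices. Random sampling [7] takes polynomial time for $O((N/n)\log N)$ errors, which is logarithmic when $N=2n$. Hardt and Moitra [8] reach a fraction of about $1/n$ and give evidence of hardness beyond it. More is possible when the *positions* of the errors are random, at the price of polynomial oversampling [9] or, in the related sparse regression problem, of a polynomial loss in sparsity [10]. As for the *amplitudes*, Wipf and Rao [11] showed that sparse Bayesian learning has no spurious local minima when they are sufficiently disparate. If $X$ is rational and the data are essentially exact, one can also search for integer relations by lattice reduction, in the spirit of [12]. Such methods need exponentially small noise.

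**Outline and contributions.** We keep the matrix and the error positions arbitrary, subject to a rank condition, and take only the amplitudes to be random. Section 2 presents the estimator and the main result, Theorem 1. In the case $N=2n$ with regressors in general position, the number of errors corrected in polynomial time rises from logarithmic to order $N^{1-\varepsilon}$, with an error bound that is linear in the dense noise. We know of no earlier noise-stable guarantee of this kind. Section 3 gives the proof. Its main step shows that the algorithm learns very little about the amplitude of an error before discarding it. Section 4 treats state estimation with sparse errors in both the process and the measurements. Section 5 discusses the limits of the results. Auxiliary proofs are in the appendix.

**Notation.** We write $\mathbb I=\{1,\dots,N\}$ and $I^c=\mathbb I\setminus I$. The matrix $X_I$ consists of the columns indexed by $I$, and $\boldsymbol y_I$ is the corresponding subvector. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. The number of nonzero entries is $\|\cdot\|_0$, and $\mathcal S_d^N=\{z\in\mathbb R^N:\|z\|_0\le d\}$. Running times count operations on real numbers, including powers and random draws. We let $\Delta$ be the smallest nonzero principal minor of the orthogonal projector onto $\ker X$, the empty minor being $1$. For rational $X$, $\log(1/\Delta)$ is polynomial in the bit length of $X$.

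## 2 | A POLYNOMIAL-TIME RESILIENT ESTIMATOR

### 2.1 | Assumptions on the data

We wish to estimate $L\theta^\circ$ for a given matrix $L$. In regression $L$ is the identity. In Section 4 it extracts the state at one time.

**Definition 1** (Noise gain under deletions). For an integer $d$, let $\kappa_d$ be the smallest number such that

$$\|L\eta\|\le\kappa_d\operatorname{dist}(X^\top\eta,\mathcal S_d^N)\qquad\forall\eta\in\mathbb R^n, \tag{2}$$

with $\kappa_d=\infty$ if there is no such number.

The distance in (2) is a minimum of finitely many seminorms of $\eta$. Hence $\kappa_d$ is finite exactly under the *rank condition*

$$\|X^\top\eta\|_0\le d\quad\Rightarrow\quad L\eta=0. \tag{3}$$

Splitting a $d$-sparse vector into two halves shows that (3) is necessary for correcting all patterns of $\lceil d/2\rceil$ errors. In the same way, any estimator facing such patterns and noise $\|\boldsymbol e\|\le\delta$ has worst-case error at least $\kappa_d\delta$.

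**Definition 2** (Diffuse errors). Let $r\ge1$ and $\Phi\ge1$. A random vector $\boldsymbol v$ is *$(r,\Phi)$-diffuse* if it vanishes outside a fixed set $S$ with $|S|\le r$, and there are constants $M_j>0$ with the following property. For each $j\in S$, the conditional law of $v_j$ given the other entries is supported on $[-M_j,M_j]$ and has density at most $\Phi/M_j$.

This is a scale-free version of the bounded-density model of smoothed analysis [13]. The set $S$ and the scales $M_j$ are unknown, and may be chosen with full knowledge of $X$. Two cases are worth noting.

- An adversary chooses any sparse vector, and its entries are then multiplied by independent uniform variables on $[1-\sigma,1+\sigma]$, where $\sigma\le1$. This gives $\Phi=1/\sigma$.
- The errors are independent centered Gaussians with arbitrary variances. Conditioning on an event of probability at least $1-\beta$ gives $\Phi=\sqrt{2\log(2r/\beta)}$.

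### 2.2 | The estimator

Fix $\gamma,\varepsilon\in(0,1]$ and set

$$a=1+\lceil3/\varepsilon\rceil,\quad p=2+\frac2a,\quad D=8^a,\quad F=\lceil6/\gamma\rceil,\quad K=(8FD)^{2(a+1)}. \tag{4}$$

Thus $a\ge4$ and $2<p\le5/2$.

The estimator keeps a set $I$ of active equations. Given weights $z_i\in(0,1]$, $i\in I$, let $Z=\operatorname{diag}(z_i)$. Let $P$ be the orthogonal projector of $\mathbb R^I$ onto $\operatorname{im}(Z^{1/2}X_I^\top)^\perp$, so that $1-P_{ii}$ is the leverage of equation $i$. The redundancy lost by deleting a set $E$ of equations is

$$\rho(E)=|E|+\operatorname{rank}X_{E^c}-\operatorname{rank}X.$$

**Algorithm 1** Balanced least squares with randomized deletion

*Inputs:* $\boldsymbol y$, $X$, a bound $\delta\ge\|\boldsymbol e\|$, and the constants (4). Start from $I=\mathbb I$ and repeat:

1. **Prune.** While some $J\subset I$ satisfies $|J|>F\big(\rho(I^c\cup J)-\rho(I^c)\big)$, remove $J$ from $I$.
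2. **Balance.** Set $z_i=1$ for all $i\in I$. While some $i\in I$ has $P_{ii}<1/(2F)$, halve $z_i$ and update $P$.
3. **Fit.** Let $\hat\theta$ minimize $\|Z^{1/2}(\boldsymbol y_I-X_I^\top\theta)\|$, and put $\phi=Z^{1/2}(\boldsymbol y_I-X_I^\top\hat\theta)$. If $\|\phi\|\le2\delta$, return $\hat\theta$.
4. **Delete.** Draw $i\in I$ with probability proportional to $|\phi_i|^p$. Remove each $l\in I$ independently with probability $\min(1,KP_{il}^2)$.

All choices in Steps 1 and 2 follow a fixed rule that does not use $\boldsymbol y$.

Deleting equations with large residuals is classical in bad data analysis [14]. Step 2 is a one-sided form of Forster's scaling [15], close to the leverage capping of Cohen et al. [16]. Related scalings are used in [8,9]. The features specific to our analysis are in Step 4: the exponent is slightly larger than two, and equations coupled to $i$ are deleted along with it.

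For Step 1 we use Edmonds' theorem [17]. A finite family of vectors splits into $F$ linearly independent subfamilies if and only if every subfamily $J$ has $|J|\le F\operatorname{rank}(J)$, and a polynomial-time algorithm finds either the splitting or a violating $J$. The next two lemmas, proved in Appendices A and B, show that Steps 1 and 2 are cheap and preserve the information on $L\theta^\circ$.

**Lemma 1.** Step 1 takes time polynomial in $N$ and $F$. Step 2 ends after at most $6F\log(1/\Delta)$ halvings, and then

$$P_{ii}\ge\frac1{2F}\quad\forall i\in I,\qquad\sum_{i\in I}(1-z_i)P_{ii}\le\frac NF. \tag{5}$$

If Step 4 has so far removed $k$ equations in total, then $\rho(I^c)\le N/F+k$.

**Lemma 2.** Assume (3). If $\rho(I^c)+2N/F+1\le d$, the weights produced by Step 2 satisfy

$$\|L\eta\|\le\sqrt{2N}\,\kappa_d\,\|Z^{1/2}X_I^\top\eta\|\qquad\forall\eta\in\mathbb R^n.$$

By (5), $KP_{ii}^2\ge1$, so Step 4 always removes the drawn index. There are therefore at most $N+1$ rounds.

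### 2.3 | Resilience of the estimator

**Theorem 1.** Let $\gamma,\varepsilon\in(0,1]$, $\beta\in(0,1)$ and $c=\gamma/(2^{13}KDF^2)$. Consider (1) with fixed $X$ and fixed $\boldsymbol e$, where $\|\boldsymbol e\|\le\delta$. Assume that (3) holds for some $d\ge\gamma N$ and that $\boldsymbol v$ is $(r,\Phi)$-diffuse with

$$r\le c\,\frac\beta\Phi\,N^{1-\varepsilon}. \tag{6}$$

Algorithm 1 runs in time polynomial in $N$, $1/\gamma$ and $\log(1/\Delta)$. With probability at least $1-\beta$ over $\boldsymbol v$ and its own draws, it returns $\hat\theta$ such that

$$\|L(\hat\theta-\theta^\circ)\|\le N^3\kappa_d\,\delta. \tag{7}$$

In particular, recovery is exact when $\delta=0$. The vector $\theta^\circ$ is arbitrary and may depend on $\boldsymbol v$.

The tolerance (6) involves no concentration ratio, coherence or condition number. Neither (7) nor the operation count depends on the sizes of the gross errors. Since $\log(1/c)=O(\varepsilon^{-2}+\varepsilon^{-1}\log(1/\gamma))$, the choice $\varepsilon=(\log N)^{-1/3}$ gives a tolerance of

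$$N\exp\big(-O((\log N)^{2/3})\big)$$

for fixed $\gamma$, $\beta$ and $\Phi$.

**Corollary 1.** If $\nu_n(X)\le(1-\gamma)N$, then Theorem 1 applies with $L$ the identity and $d=N-\nu_n(X)$.

*Proof.* If $\|X^\top\eta\|_0\le d$, then $\eta$ is orthogonal to at least $\nu_n(X)$ columns of $X$, so $\eta=0$. □

**Example 1.** Let $X$ be a small generic perturbation of $[\mathrm{Id}_n\ \ 2\,\mathrm{Id}_n]$. Then $\nu_n(X)=n$, and Corollary 1 applies with $\gamma=1/2$. In contrast, a single error in the second block defeats LAD, whatever its amplitude. Fitting that error roughly halves the $\ell_1$ cost.

**Remark 1.** There is evidence that the amplitudes cannot be left entirely to an adversary. Let $W\subset\mathbb R^{2n}$ be the span of a sparse vector $\boldsymbol v$ and $n$ Gaussian vectors, and let $\operatorname{im}X^\top$ be a random hyperplane of $W$. The vectors of $W$ vanishing on $n$ given coordinates form a line, which the hyperplane almost surely does not contain. Hence $\nu_n(X)=n$. Decoding any $\boldsymbol y\in W\setminus\operatorname{im}X^\top$ reveals $\boldsymbol v$ up to scale. An analogue of Theorem 1 for all amplitudes would thus find planted vectors with order $N^{1-\varepsilon}$ nonzero entries. For general real entries, the polynomial-time methods known to us stop near $\sqrt N$ [18,19].

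## 3 | ANALYSIS OF THE ESTIMATOR

An error can escape deletion for long only if its own residual is small, that is, if its amplitude is close to a value determined by the other equations. For a fixed set $I$ this is unlikely. The difficulty is that $I$ is chosen by looking at the data, so this value might track the amplitude. We first relate the deletion rate to the residuals of the errors, and then rule out such tracking.

### 3.1 | Residuals and a continuous-time description

After Step 2, the matrices $Z$ and $P$ depend only on $I$ and $X$, and

$$\phi=PZ^{1/2}(\boldsymbol v+\boldsymbol e)_I. \tag{8}$$

For $j\in I$ put $b_j=P_{jj}\sqrt{z_j}$. By (5) and (8),

$$\sqrt{z_j}\le2Fb_j,\qquad\phi_j=b_j(v_j-\mu_j),\qquad\Big|\frac{\partial\phi_i}{\partial v_j}\Big|\le2F|P_{ij}|\,b_j. \tag{9}$$

Here $\mu_j$ depends on $I$, $\boldsymbol e$ and the other entries of $\boldsymbol v$, but not on $v_j$.

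**Lemma 3.** If $\|\phi\|>2\delta$, then

$$\sum_{i\in I}|\phi_i|^p\le3r^{1/a}\sum_{j\in S\cap I}\big(2FM_jb_j|\phi_j|\big)^{p/2}.$$

*Proof.* Since $P$ is an orthogonal projector and $z_i\le1$,

$$\|\phi\|^2=\phi^\top Z^{1/2}(\boldsymbol v+\boldsymbol e)_I\le\sum_{j\in S\cap I}2FM_jb_j|\phi_j|+\delta\|\phi\|.$$

The last term is at most $\|\phi\|^2/2$. Now use $\sum_i|\phi_i|^p\le\|\phi\|^p$, the convexity of $s\mapsto s^{p/2}$, and $2^{p/2}<3$. □

For the analysis we ignore the stopping test and run the algorithm in continuous time. Its state is the pruned set $I$. In state $I$, index $i$ is drawn at rate $|\phi_i|^p$. A set $J$ is then removed with the probability $q_I(J\mid i)$ prescribed by Step 4, and the remainder is pruned.

Given $\boldsymbol v$, this is a Markov process with finitely many states and at most $N$ jumps. Its sequence of states agrees with Algorithm 1 up to the first time $t_{\rm stop}$ at which $\|\phi\|\le2\delta$, and this time is almost surely finite. We repeatedly use the fact that, between two stopping times, the expected number of jumps of a given kind equals the expected integral of their rate.

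Each $j\in S$ has a *clock*, which advances at speed $b_j^p$ while $j\in I$ and stops when $j$ is removed. Put

$$\ell_k=2M_jD^{-k},\qquad k\ge0,$$

where the dependence on $j$ is left implicit. The life of $j$ is divided into consecutive *stages* $k=1,2,\dots$. Stage $k$ is completed when the clock has advanced by $\ell_k^{-p}$ during that stage.

### 3.2 | Survival of an error

**Proposition 1.** For every $j\in S$ and $R\ge0$, the probability that $j$ completes $R$ stages is at most $2\Phi(8/D)^R$.

Throughout this subsection we fix $j$ and condition on the other entries of $\boldsymbol v$. We regard $u=v_j$ as a real parameter, and a prime denotes the derivative in $u$.

In a state containing $j$, call $i$ *weak* if $KP_{ij}^2<1$. This notion does not depend on $u$. The index $j$ is not weak, and drawing any index that is not weak removes $j$.

Fix a stage $k$ and a starting state containing $j$. Consider the *auxiliary process* in which only weak indices are drawn, at their usual rates. Stop it when $j$ is removed or the stage is completed. This stopping time is bounded, and as a function of the path it does not depend on $u$. A path $\omega$ lists the jump times and the pairs $(i,J)$. With respect to Lebesgue and counting measure, its probability density is

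$$\psi(\omega,u)=\prod_{\text{jumps}}|\phi_i|^p\,q_I(J\mid i)\ \cdot\ \exp\Big(-\int\sum_{i\text{ weak}}|\phi_i|^p\,dt\Big). \tag{10}$$

The next lemma says that this path reveals little about $u$. The integral in it is the exponential of what is called maximal leakage in [20].

**Lemma 4.** For every interval $U$ of length $\ell_{k-1}$,

$$\int\sup_{u\in U}\psi(\omega,u)\,d\omega\le2.$$

*Proof.* Each $\phi_i$ is affine in $u$ and $p>2$. So $\psi$ is continuously differentiable in $u$, and $\psi'=0$ wherever $\psi=0$. By (10), the score $\psi'/\psi$ is the sum of $p\phi_i'/\phi_i$ over the jumps, minus its compensator. The variance formula for compensated jump sums, together with (9), gives

$$\mathcal I(u):=\mathbb E_u\big[(\psi'/\psi)^2\big]=\mathbb E_u\!\int\sum_{i\text{ weak}}p^2|\phi_i|^{p-2}(\phi_i')^2dt\le32F^2\,\mathbb E_u\!\int\sum_{i\text{ weak}}P_{ij}^2|\phi_i|^{p-2}b_j^2\,dt.$$

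Let $\lambda=(8FD)^{-2}$, so that $K=\lambda^{-a-1}$. For $s_1,s_2\ge0$,

$$s_1^{p-2}s_2^2\le\lambda s_2^p+\lambda^{-a}s_1^p. \tag{11}$$

Indeed, if $s_1^{p-2}\le\lambda s_2^{p-2}$, the first term suffices. Otherwise $s_2^2\le\lambda^{-a}s_1^2$, because $2/(p-2)=a$.

Apply (11) with $s_1=|\phi_i|$ and $s_2=b_j\ell_k$. Since $\ell_{k-1}=D\ell_k$ and $\sum_iP_{ij}^2\le1$,

$$\ell_{k-1}^2\,\mathcal I(u)\le32F^2D^2\lambda\Big(\mathbb E_u\!\int(b_j\ell_k)^p\,dt+\mathbb E_u\!\int\sum_{i\text{ weak}}KP_{ij}^2|\phi_i|^p\,dt\Big).$$

The first expectation is at most one by the definition of a stage. The second is the expected number of jumps with $j\in J$, so it too is at most one. Hence $\ell_{k-1}^2\,\mathcal I(u)\le1$.

Finally,

$$\sup_{u\in U}\psi(\omega,u)\le\frac1{\ell_{k-1}}\int_U\psi(\omega,u)\,du+\int_U|\psi'(\omega,u)|\,du.$$

Integrate over $\omega$, using $\int\psi\,d\omega=1$ and $\int|\psi'|\,d\omega\le\sqrt{\mathcal I(u)}\le1/\ell_{k-1}$. □

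*Proof of Proposition 1.* A path of the original process that completes stage $k$ contains only weak draws. Its density is $\psi(\omega,u)$ times the probability that no other index is drawn along the path. This last factor is at most $\exp(-\int|\phi_j|^pdt)$.

On such a path, $\ell_k^pb_j^p\,dt$ is a probability measure. Let $\bar\mu(\omega)$ be the mean of $\mu_j$ under it, which does not depend on $u$. By (9) and Jensen's inequality, the density of the path is at most

$$\psi(\omega,u)\exp\big(-|u-\bar\mu(\omega)|^p/\ell_k^p\big). \tag{12}$$

Let $G_k(I,u)$ be the probability of completing stages $k,\dots,R$ when stage $k$ starts in state $I$, and set $G_{R+1}=1$. Define

$$A_k=\max_{I\ni j}\ \sup_U\int_UG_k(I,u)\,du,$$

where $U$ ranges over intervals of length $\ell_{k-1}$. Then $A_{R+1}=\ell_R$.

Cut such an interval $U$ into $D$ intervals $U_1,\dots,U_D$ of length $\ell_k$. For every real $\bar\mu$,

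$$\sum_{s=1}^D\sup_{u\in U_s}\exp\big(-|u-\bar\mu|^p/\ell_k^p\big)\le1+2\sum_{l\ge0}e^{-l^2}<4.$$

Write $I(\omega)$ for the final state of a path that completes the stage. The integral of $G_{k+1}(I(\omega),\cdot)$ over each $U_s$ is at most $A_{k+1}$. The Markov property, (12) and Lemma 4 therefore give

$$\int_UG_k(I,u)\,du\le4A_{k+1}\int\sup_{u\in U}\psi(\omega,u)\,d\omega\le8A_{k+1}.$$

Thus $A_1\le8^R\ell_R$. The initial state does not depend on $u$, the interval $[-M_j,M_j]$ has length $\ell_0$, and the conditional density of $v_j$ is at most $\Phi/M_j$. The probability in question is therefore at most $(\Phi/M_j)8^R\ell_R=2\Phi(8/D)^R$. □

### 3.3 | Proof of Theorem 1

The running time follows from Lemma 1 and the bound on the number of rounds. Put $Q=8\Phi r/\beta$. By (6), $Q^{1+\varepsilon}\le64cN$, so

$$1\le32KDF^2Q^{1+\varepsilon}\le\gamma N/4\le d/4. \tag{13}$$

Let $R$ be the least integer with $(D/8)^R\ge Q$. Then

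$$64^R\le64\,Q^{2/(a-1)},\qquad D^R\le DQ^{4/3}. \tag{14}$$

Let $t_{\rm bad}$ be the first time at which some $j\in S$ completes $R$ stages. By Proposition 1,

$$\Pr(t_{\rm bad}<\infty)\le2\Phi r/Q=\beta/4. \tag{15}$$

*Few equations are deleted.* Fix $j\in S$ and $k\le R$, and let $\pi\le2\Phi(8/D)^{k-1}$ be the probability that $j$ starts stage $k$. With integrals taken over that stage,

$$\mathbb E\!\int b_j^p\,dt\le\pi\ell_k^{-p},\qquad\mathbb E\!\int|\phi_j|^p\,dt\le\pi.$$

The second bound holds because $j$ can be drawn at most once. By the Cauchy–Schwarz inequality and the identity $D^{p/2}=8D$,

$$\mathbb E\!\int\big(2FM_jb_j|\phi_j|\big)^{p/2}dt\le\pi\,(FD^k)^{p/2}\le\tfrac14F^2D\,\Phi\,64^k.$$

Before the time $\min(t_{\rm stop},t_{\rm bad})$, Lemma 3 applies and every active error is in one of its first $R$ stages. Summing over $j$ and $k$, the expected number of jumps up to that time is at most

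$$F^2D\,\Phi\,r^{1+1/a}\,64^R\le64F^2D\,\Phi r\,Q^{\varepsilon}.$$

Here we used (14), $r\le Q$ and $3/(a-1)\le\varepsilon$.

Given the state and the drawn index $i$, Step 4 removes at most $K\sum_lP_{il}^2\le K$ equations on average. By Markov's inequality and (13), with probability at least $1-\beta/4$ it removes at most

$$32KDF^2Q^{1+\varepsilon}\le d/4$$

equations up to that time. If also $t_{\rm bad}=\infty$, then Lemma 1 shows that the state at $t_{\rm stop}$ satisfies

$$\rho(I^c)+2N/F+1\le3N/F+d/4+1\le d. \tag{16}$$

*The remaining errors are small.* Suppose first that $\delta>0$. The total jump rate in the state reached at $t_{\rm stop}$ is at most $(2\delta)^p$. With probability at least $1-\beta/4$, the process therefore stays there for a time at least $\beta/(4(2\delta)^p)$. If this happens and $t_{\rm bad}=\infty$, the clock of each $j\in S\cap I$ must satisfy

$$\frac{\beta\,b_j^p}{4(2\delta)^p}\le\sum_{k=1}^R\ell_k^{-p}\le2\ell_R^{-p}.$$

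Hence $b_j\ell_R\le2\delta\sqrt{8/\beta}$. Also, (9) gives $\sqrt{z_j}\,|v_j|\le FD^Rb_j\ell_R$. Summing the squares over $j$ and using (14),

$$\|Z^{1/2}\boldsymbol v_I\|\le2FD^R\delta\sqrt{8r/\beta}\le2FDQ^2\delta. \tag{17}$$

If $\delta=0$, the process never leaves the state reached at $t_{\rm stop}$. Then $t_{\rm bad}=\infty$ forces $S\cap I=\emptyset$, and (17) holds again.

*Conclusion.* By (15) and the two preceding steps, (16) and (17) both hold with probability at least $1-3\beta/4$. The vector $Z^{1/2}X_I^\top(\hat\theta-\theta^\circ)$ is an orthogonal projection of $Z^{1/2}(\boldsymbol v+\boldsymbol e)_I$. Its norm is thus at most $3FDQ^2\delta$, which is at most $N^2\delta$ by (13). Lemma 2 and $\sqrt{2N}\le N$ give (7). □

## 4 | APPLICATION TO RESILIENT STATE ESTIMATION

### 4.1 | Gross errors in both the dynamics and the measurements

Consider the system

$$x_{t+1}=Ax_t+Bw_t,\qquad y_t=Cx_t+f_t, \tag{18}$$

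with $w_t\in\mathbb R^q$ and $y_t\in\mathbb R^m$. In this section $n$ denotes the dimension of the state. Both $w$ and $f$ may contain gross errors, in channels that change over time. Convex estimators for related models appear in [21–23].

For $B=\mathrm{Id}$, Theorem 9 of [1] guarantees recovery of the whole trajectory under a condition $\mu_{r,r'}(\Sigma)<1/2$, where $r$ and $r'$ count the process and measurement errors. This condition cannot hold when $r,r'\ge1$. A perturbation of the last state alone affects just one process residual and one output residual, so $\mu_{r,r'}(\Sigma)=1$. We therefore estimate each state from a window of data around it.

Take a window $t=0,\dots,T-1$ and a time $t^*$ in it. Let $\theta^\circ=(x_0,w_0,\dots,w_{T-2})$. Each output is a linear function of $\theta^\circ$ plus $f_t$. We add the equations $0=-w_t+w_t$, reading the first term as a linear function of $\theta^\circ$ and the second as noise. This has the form (1), with

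$$N=mT+q(T-1),\qquad\boldsymbol v+\boldsymbol e=(f,w),\qquad L\theta^\circ=x_{t^*}.$$

**Definition 3.** The system is *$d$-observable* at $t^*$ over the window if every state trajectory with

$$\sum_{t=0}^{T-2}\|w_t\|_0+\sum_{t=0}^{T-1}\|Cx_t\|_0\le d$$

has $x_{t^*}=0$.

**Theorem 2.** Assume that (18) is $d$-observable at $t^*$ with $d\ge\gamma N$. For $t\ge t^*$, compute $\hat x_t=L\hat\theta$ by running Algorithm 1 on the window starting at $t-t^*$. Suppose that, on this window, $(f,w)$ is the sum of a fixed vector of norm at most $\delta$ and an $(r,\Phi)$-diffuse vector satisfying (6). Then

$$\Pr\big(\|\hat x_t-x_t\|\le N^3\kappa_d\,\delta\big)\ge1-\beta.$$

*Proof.* Definition 3 is condition (3) for the model just described. By time invariance, $X$ and $L$ are the same for all windows. Theorem 1 applies because it allows $\theta^\circ$ to depend on $\boldsymbol v$. □

No stability assumption is made, and nothing is required of the noise outside the window. Gross errors may therefore keep occurring at positive density over an infinite horizon.

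### 4.2 | Autoregressive systems

We now show that the hypothesis holds with an absolute constant $\gamma$ for a standard class of single-output systems of arbitrary order. Consider

$$\zeta_{t+n}+\alpha_1\zeta_{t+n-1}+\dots+\alpha_n\zeta_t=w_t,\qquad y_t=\zeta_t+f_t, \tag{19}$$

with state $x_t=(\zeta_t,\dots,\zeta_{t+n-1})$.

**Proposition 2.** Let $T=3n$ and $t^*=n$. System (19) is $(n+1)$-observable at $t^*$ for all $\alpha\in\mathbb R^n$ outside a proper algebraic subset. The same conclusion holds whenever all its poles are real and positive.

The proof, in Appendix C, uses Toeplitz minors as in the theory of convolutional codes [24]. Here $N=6n-1$, so we may take $\gamma=1/6$ in Theorem 2.

**Corollary 2.** For each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that the following holds for every system in Proposition 2. Suppose that there is no dense noise, and that on each window of length $3n$ the vector $(f,w)$ is $(r,\Phi)$-diffuse with $r\le c_\varepsilon(\beta/\Phi)\,n^{1-\varepsilon}$. Then each $x_t$ with $t\ge n$ is recovered exactly with probability at least $1-\beta$.

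This allows a density of order $n^{-\varepsilon}$ in both channels, with arbitrary positions in each window. For comparison, a method that waits for $n$ consecutive clean samples is defeated by a density of $1/n$.

## 5 | CONCLUSION

**Summary of the results.** When the quantity of interest survives the deletion of any $\gamma N$ equations, $N^{1-o(1)}$ gross errors with diffuse amplitudes can be corrected in polynomial time, wherever they are placed. The conditioning of the matrix enters the noise gain and, logarithmically, the running time. It does not affect the number of errors tolerated. In state estimation, this permits gross errors in both the process and the measurements without modifying the plant.

**Discussion.** The result is asymptotic. The constant $c$ is extremely small, and we make no claim of practical performance for the parameters (4). The guarantee holds in probability, unlike the deterministic resilience of [1], and the estimator needs the bound $\delta$. The factor $N^3$ has not been optimized, and $\kappa_d$ can itself be very large for systems of high order.

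The matrix must also be independent of the amplitudes. This covers static regression, open-loop finite impulse response models and state estimation. It excludes ARX regressors that contain past outliers, and the errors created by switching between linear modes.

Two questions remain open. The first is whether $N^{1-o(1)}$ can be replaced by a constant fraction of $N$. The second is whether a tolerance close to $d$ is possible when $d$ is much smaller than $N$. A positive answer to the second would extend the result to systems with many disturbance channels and few sensors.

## APPENDIX

### A PROOF OF LEMMA 1

Let $H=[h_1\ \cdots\ h_N]$ have orthonormal rows and kernel $\operatorname{im}X^\top$, so that $H^\top H$ is the orthogonal projector onto $\ker X$. The vectors of $\operatorname{im}X^\top$ supported on $E$ form a space of dimension $\operatorname{rank}X-\operatorname{rank}X_{E^c}$. Consequently,

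$$\rho(E)=\dim\operatorname{span}\{h_i:i\in E\}.$$

Each removal in Step 4 thus raises $\rho(I^c)$ by at most one. Pruning $J$ raises it by less than $|J|/F$, and the pruned sets are disjoint. This proves the last assertion of the lemma.

Let $V=\operatorname{span}\{h_i:i\notin I\}$, let $g_i$ be the projection of $h_i$ onto $V^\perp$, and put $G=[g_i]_{i\in I}$. Then $GG^\top$ is the identity on $V^\perp$, and $\ker G=\operatorname{im}X_I^\top$. The rank of $(g_i)_{i\in J}$ is $\rho(I^c\cup J)-\rho(I^c)$. So Edmonds' algorithm implements Step 1, and afterwards $(g_i)_{i\in I}$ splits into $F$ independent families.

On $V^\perp$ define $\Omega=GZ^{-1}G^\top$. Then

$$P=Z^{-1/2}G^\top\Omega^{-1}GZ^{-1/2},\qquad P_{ii}=g_i^\top\Omega^{-1}g_i/z_i.$$

Halving $z_i$ multiplies $\det\Omega$ by $1+P_{ii}$. It replaces $P_{ii}$ by $2P_{ii}/(1+P_{ii})$ and increases no other diagonal entry of $P$. Hence $P_{ii}<1/F$ whenever $z_i<1$, which gives (5) at termination.

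After $s$ halvings, $\det\Omega\le e^{s/(2F)}$. One of the $F$ independent families has received at least $s/F$ of these halvings. Extend it to a basis of $V^\perp$ chosen among the $g_i$. The Gram determinant of this basis is a ratio of two nonzero principal minors of $H^\top H$. These minors lie in $[\Delta,1]$, so the ratio is at least $\Delta$. By the Cauchy–Binet formula, $\det\Omega\ge\Delta\,2^{s/F}$. Therefore

$$s\le\frac{F\log(1/\Delta)}{\log2-1/2}\le6F\log(1/\Delta).\qquad\square$$

### B PROOF OF LEMMA 2

We keep the notation of Appendix A and use a maximal-volume selection, as in [25]. Put $\tilde g_i=(1/z_i-1)^{1/2}g_i$. Then $\Omega=\mathrm{Id}+\sum_i\tilde g_i\tilde g_i^\top$, and (5) gives

$$\operatorname{tr}(\mathrm{Id}-\Omega^{-1})=\sum_{i\in I}(1-z_i)P_{ii}\le N/F.$$

Choose $J\subset I$ to maximize the determinant of the Gram matrix $\Gamma$ of $(\tilde g_i)_{i\in J}$, with value $1$ for the empty set. By maximality, each $\tilde g_i$ with $i\in I\setminus J$ is within distance one of the span of this family. Likewise, each member of the family is at distance at least one from the span of the others. So all diagonal entries of $\Gamma^{-1}$ are at most one.

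If $J\ne\emptyset$ and $\sigma_1,\dots,\sigma_{|J|}$ are the eigenvalues of $\Gamma$, then monotonicity of the inverse and Jensen's inequality give

$$\frac NF\ge\sum_l\frac1{1+1/\sigma_l}\ge\frac{|J|}{1+\operatorname{tr}(\Gamma^{-1})/|J|}\ge\frac{|J|}2.$$

Add to $J$ the indices of a basis of $V$ chosen from $I^c$, and call the resulting set $J'$. Then $|J'|\le d-1$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{h_i:i\in J'\}^\perp$, and set $z_i=0$ for $i\notin I$. For every $i\in\mathbb I$,

$$\|\Pi h_i\|^2\le\min\Big(1,\frac{z_i}{1-z_i}\Big)\le2z_i, \tag{B1}$$

where the minimum is read as $1$ when $z_i=1$.

For $\xi\in\mathbb R^N$ define $\Lambda\xi=L\eta$, where $X^\top\eta$ is the orthogonal projection of $\xi$ onto $\operatorname{im}X^\top$. By (3), $\Lambda$ is a well-defined linear map. Since $\|X^\top\eta-\xi\|=\|H\xi\|$, inequality (2) gives

$$\|\Lambda\xi\|\le\kappa_d\|H\xi\|\qquad\forall\xi\in\mathcal S_d^N. \tag{B2}$$

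For each $i$, subtract from the $i$-th coordinate vector a vector supported on $J'$, so that the result $\xi^{(i)}$ satisfies $H\xi^{(i)}=\Pi h_i$. Then $\xi^{(i)}\in\mathcal S_d^N$.

Now let $\xi=X^\top\eta$. The vector $\xi-\sum_i\xi_i\,\xi^{(i)}$ is supported on $J'$, and its image under $H$ is $H\xi-\Pi H\xi=0$. By (B2) it lies in the kernel of $\Lambda$. Using (B1) and (B2),

$$\|L\eta\|=\|\Lambda\xi\|\le\kappa_d\sum_i|\xi_i|\sqrt{2z_i}\le\sqrt{2N}\,\kappa_d\,\|Z^{1/2}X_I^\top\eta\|.\qquad\square$$

### C PROOF OF PROPOSITION 2

The recursion in (19) for $t=0,\dots,2n-1$ reads $\mathcal A\zeta=w$, where $\zeta=(\zeta_0,\dots,\zeta_{3n-1})$ and $\mathcal A_{t\tau}=\alpha_{n+t-\tau}$. Here $\alpha_0=1$, and $\alpha_l=0$ for $l\notin[0,n]$. Say that row $t$ *meets* column $\tau$ if $t\le\tau\le t+n$. We first establish the following property.

(∗) A square submatrix of $\mathcal A$ is nonsingular whenever its rows can be matched bijectively to its columns so that matched pairs meet.

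Sort the rows $t_i$ and the columns $\tau_i$ increasingly. The existence of a matching implies $t_i\le\tau_i\le t_i+n$ for every $i$. The coefficient $\alpha_l$ is $(-1)^l$ times the $l$-th elementary symmetric polynomial of the poles. By the dual Jacobi–Trudi identity, the minor is, up to sign, the skew Schur polynomial of the poles for a shape with column lengths $n+t_i-\tau_i\in[0,n]$.

A skew Schur polynomial in $n$ variables has nonnegative coefficients, and it is nonzero when no column of its shape is longer than $n$ [26, Section I.5]. So (∗) holds for positive poles. Each of these finitely many minors is thus a nonzero polynomial in $\alpha$, and (∗) also holds outside a proper algebraic subset.

Assume (∗) and suppose $x_n\ne0$. Then $\zeta_\tau\ne0$ for some $\tau\in[n,2n-1]$. Let $\mathcal A'$ consist of the rows with $w_t=0$. Since $\mathcal A'\zeta=0$, the support of $\zeta$ contains a minimal dependent set $J$ of columns of $\mathcal A'$ with $\tau\in J$.

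By Hall's theorem and (∗), some subset of $J$ meets fewer rows of $\mathcal A'$ than its cardinality. That subset is dependent, so it equals $J$. On the other hand, column $\tau$ meets $n+1$ rows of $\mathcal A$. Hence

$$n+1-\|w\|_0\le|J|-1\le\|\zeta\|_0-1,$$

which gives $\|w\|_0+\|\zeta\|_0\ge n+2$. □
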